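# A Short Proof of the Cluster Aggregation Guarantee, with the Optimal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering methods often merge two clusters once an oracle indicates that they represent the same class. Deng et al. (2024) proved that such a merge does not lower the normalized mutual information (NMI) if the smaller purity $t$ is at least $0.7$ and the current NMI is at least $2(1.0586-t)$. Their proof relies on Taylor series and numerical estimates. We give a proof in a few lines, using only that the entropy lost in merging two cells is a nonnegative, monotone and homogeneous function of their sizes. The argument removes the hypothesis $t\ge 0.7$ and lowers the threshold to $2(1-t)$, which we show is optimal.

## 1. Introduction

A common way to use pairwise constraints in clustering is to start from many small clusters and merge those that an oracle links (Van Craenendonck et al., 2018). These clusters usually contain outliers. A merge can therefore damage the clustering even when both clusters have the same dominant class.

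Deng et al. (2024) base their A3S algorithm on a theorem that says when a merge is safe, as measured by NMI (Definition 2.2). Their proof, the only one we know of, expands the change in mutual information and splits the resulting bound into two terms. One of these is written as an infinite series, whose odd and even parts are estimated separately. These estimates use the purity bound $0.7$ and produce the constant $1.0586$.

We track the joint entropy of clusters and classes instead. Every class makes a nonnegative contribution to its decrease, so all classes but the dominant one can be discarded. The remaining contribution is bounded by scaling.

This note makes two contributions:

- We give a short, self-contained proof of the aggregation guarantee, under weaker hypotheses and with an explicit bound on the NMI gain (Theorem 2.4).
- We show that the resulting threshold is the best one that depends only on the two purities (Theorem 2.5). The guarantee does not rely on this second result.

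## 2. Methodology

### 2.1. Notation and Definition

**Definition 2.1 (Clustering and Entropy).** A clustering is a partition of $N$ samples into nonempty sets. Write $\Omega=\{w_1,\dots,w_k\}$ for the current clustering and $C=\{c_1,\dots,c_K\}$ for the true classes. A partition with cell sizes $s_i$ has entropy $-\sum_i \frac{s_i}{N}\log\frac{s_i}{N}$, with natural logarithms and $0\log 0=0$. This defines $\mathbb H(\Omega)$ and $\mathbb H(C)$. The joint entropy $\mathbb H(\Omega,C)$ is the entropy of the partition into the cells $w_i\cap c_j$.

**Definition 2.2 (NMI).** The mutual information and the NMI of $\Omega$ with respect to $C$ are

$$
\mathbb I(\Omega;C)=\mathbb H(\Omega)+\mathbb H(C)-\mathbb H(\Omega,C),
\qquad
n=\frac{2\,\mathbb I(\Omega;C)}{\mathbb H(\Omega)+\mathbb H(C)}.
$$

We assume $K\ge2$, so the denominator is always positive. This loses no case of the theorem of Deng et al.: its hypothesis forces $\mathbb I(\Omega;C)>0$, whereas $K=1$ gives $\mathbb I(\Omega;C)=0$.

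**Definition 2.3 (Purity).** A dominant class of a cluster $w$ is a class $c_j$ that maximizes $|w\cap c_j|/|w|$. The maximum is the purity of $w$.

### 2.2. Theoretical Analysis

A merge lowers the denominator of the NMI and may also lower its numerator. The main theorem compares the two effects.

**Theorem 2.4 (Guarantee for Cluster Aggregation).** *Let $w_1,w_2\in\Omega$ be distinct clusters with a common dominant class $c_1$ and purities $t_1,t_2$, and put $t=\min\{t_1,t_2\}$. Let $\Omega^\star=\{w_1\cup w_2,w_3,\dots,w_k\}$, and let $n_1$ and $n_2$ be the NMI values of $\Omega$ and $\Omega^\star$. Then $\Delta h=\mathbb H(\Omega)-\mathbb H(\Omega^\star)$ is positive, and*

$$
n_2-n_1\;\ge\;\frac{\bigl(n_1-2(1-t)\bigr)\,\Delta h}{\mathbb H(\Omega^\star)+\mathbb H(C)}. \tag{1}
$$

*In particular, $n_2\ge n_1$ whenever $n_1\ge 2(1-t)$.*

The proof is in Appendix A.1. Theorem 2.5 of Deng et al. (2024) asserts $n_2\ge n_1$ in the same setting when $t\ge0.7$ and $n_1\ge2(1.0586-t)$. Since $1.0586>1$, it follows at once, and with strict inequality. Table 1 compares the two conditions.

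*Table 1. Value of $n_1$ that guarantees a safe merge.*

| Smaller purity $t$ | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|
| Deng et al. (2024) | not covered | 0.7172 | 0.5172 | 0.3172 | 0.1172 |
| Theorem 2.4 | 0.8 | 0.6 | 0.4 | 0.2 | 0 |

Below the new threshold, harmful merges occur near every NMI level.

**Theorem 2.5 (Optimality of the Threshold).** *Let $t_1,t_2\in(0,1]$ be rational, and let $\nu\in[0,1]$ satisfy $\nu<2(1-\min\{t_1,t_2\})$. For every $\varepsilon>0$, there are clusterings $\Omega$ and $C$ as in Theorem 2.4, with purities exactly $t_1$ and $t_2$, such that $|n_1-\nu|<\varepsilon$ and $n_2<n_1$.*

The construction is in Appendix A.2. It merges the less pure cluster into a much larger one whose outliers belong to different classes.

### 2.3. Discussion

**Comparison with the Original Proof.** Appendix A.1 of Deng et al. bounds the loss of mutual information by a difference of two terms, labelled (V) and (IV) there. In the notation of our Appendix A.1, this difference equals $\Delta h-f(t_1p,t_2q)/N$. Estimating the two terms separately requires the series expansion and costs an extra $0.0586\,\Delta h$. When they are kept together, monotonicity and homogeneity of $f$ bound the difference by $(1-t)\Delta h$ directly.

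**Application to A3S.** The purity test in A3S aims at purity $0.7$. For clusters that do have this purity, an NMI of $0.6$ already makes the merge safe. When the NMI is $0.9$, purity $0.55$ suffices. Like the original guarantee, these statements concern true purities, which the test only estimates.

## 3. Related Work

**Merging and Clustering Indices.** The aggregation guarantee is due to Deng et al. (2024). We keep their plan of bounding the information loss by a multiple of $\Delta h$ and substituting into the NMI, and we replace the proof of that bound. Gösgens et al. (2021) showed that NMI increases when two clusters contained in one class are merged, which is the case $t=1$. Tiffeau-Mayer (2026) uses the standard fact that coarsening cannot raise the joint entropy to study a parsimony score. Eq. (3) below is a quantitative form of that fact.

**Information Loss and Divergence Bounds.** Slonim and Tishby (1999) expressed the information lost in a merge through a weighted Jensen–Shannon divergence. This divergence is at most the entropy of the weights times the total variation distance. See Lin (1991) for equal weights, and Audenaert (2014, Theorem 9 and Section 10 of the arXiv version) for general weights and quantum states. The class distributions of $w_1$ and $w_2$ are within total variation $1-t$, so our intermediate bound, Eq. (4), can also be deduced from those results. We do not claim it as a new entropy inequality, and our proof uses none of them. Audenaert's equality example, two distributions sharing a single atom, is also the pattern used in Appendix A.2. The function $f$ below is the standard homogeneous extension of binary entropy (see, e.g., Shirokov, 2017).

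## 4. Conclusion

Merging two clusters with a common dominant class and purities at least $t$ lowers the joint entropy by at least $t$ times as much as it lowers the entropy of the clustering. This one inequality gives the guarantee behind A3S, with the optimal threshold $2(1-t)$.

## A. Proofs

### A.1. Proof of Theorem 2.4

By Definition 2.1, merging two cells of sizes $a$ and $b$ lowers the entropy of a partition by $f(a,b)/N$, where $f(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. This function vanishes if $ab=0$, and for real $a,b>0$,

$$
f(a,b)=a\log\Bigl(1+\frac ba\Bigr)+b\log\Bigl(1+\frac ab\Bigr)>0. \tag{2}
$$

Eq. (2) shows that $f(ta,tb)=t f(a,b)$. Also, $f$ increases in each variable, because $\partial_a f=\log(1+b/a)>0$ and $f$ is symmetric.

Let $p=|w_1|$ and $q=|w_2|$, so that $\Delta h=f(p,q)/N>0$. In the joint partition, aggregation merges $w_1\cap c_j$ with $w_2\cap c_j$ for each $j$. Keeping only the term $j=1$ gives

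$$
\begin{aligned}
\mathbb H(\Omega,C)-\mathbb H(\Omega^\star,C)
&=\frac1N\sum_{j=1}^K f\bigl(|w_1\cap c_j|,\,|w_2\cap c_j|\bigr)\\
&\ge\frac{f(t_1p,t_2q)}{N}\;\ge\;\frac{f(tp,tq)}{N}\;=\;t\,\Delta h.
\end{aligned} \tag{3}
$$

By Definition 2.2, this says that

$$
\mathbb I(\Omega^\star;C)\ge \mathbb I(\Omega;C)-(1-t)\Delta h. \tag{4}
$$

Put $D=\mathbb H(\Omega^\star)+\mathbb H(C)>0$. Then $2\,\mathbb I(\Omega^\star;C)=n_2D$ and $2\,\mathbb I(\Omega;C)=n_1(D+\Delta h)$. Hence Eq. (4) reads $n_2D\ge n_1(D+\Delta h)-2(1-t)\Delta h$, which is Eq. (1). $\qquad\blacksquare$

### A.2. Proof of Theorem 2.5

By symmetry, assume $t_1\le t_2$.

**The Merged Clusters.** Choose integer sizes $p,q$ such that $t_1p$ and $t_2q$ are integers greater than $1$. Assign $t_1p$ samples of $w_1$ and $t_2q$ samples of $w_2$ to $c_1$, and give every other sample of these clusters a class of its own. Then $c_1$ is dominant in both clusters, and the purities are $t_1$ and $t_2$.

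Only $c_1$ meets both clusters. The decrease of joint entropy in Eq. (3) is therefore exactly $\rho\,\Delta h$, where $\rho=f(t_1p,t_2q)/f(p,q)$. Whatever the other clusters are, the last steps of Appendix A.1 now give the equality

$$
n_2-n_1=\bigl(n_1-2(1-\rho)\bigr)\,\Delta h/D. \tag{5}
$$

For fixed $a>0$, Eq. (2) gives $f(a,b)=a\log b+O(1)$ as $b\to\infty$. Thus $\rho\to t_1$ as $q\to\infty$ with $p$ fixed. Since $\nu<2(1-t_1)$, we can fix $p$ and $q$ so that $\nu<2(1-\rho)$.

**The Remaining Clusters.** Let $h(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$, and choose $\theta\in[0,1/2]$ with $h(\theta)=(1-\nu)\log2$. Add two clusters $w_3,w_4$ of $M$ samples each, drawn from two new classes. Their class counts are $(u,M-u)$ and $(M-u,u)$, where $u=\lfloor\theta M\rfloor$.

As $M\to\infty$, the numbers of clusters and classes stay fixed, and the fraction of samples in $w_1\cup w_2$ tends to $0$. By continuity of entropy, $\mathbb H(\Omega)$ and $\mathbb H(C)$ tend to $\log2$, while $\mathbb H(\Omega,C)$ tends to $\log2+h(\theta)$. Hence $n_1\to1-h(\theta)/\log 2=\nu$.

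**Putting Together.** The ratio $\rho$ does not depend on $M$. For large $M$, we therefore have both $|n_1-\nu|<\varepsilon$ and $n_1<2(1-\rho)$. Eq. (5) then gives $n_2<n_1$. $\qquad\blacksquare$
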